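\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage[colorlinks]{hyperref}

\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\ch}{\widehat{\chi}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Gr}{\check{G}}
\newcommand{\Ge}{G_{\mathrm e}}
\newcommand{\Go}{G_{\mathrm o}}

\begin{document}

\title{Fluctuation--dissipation violations in the non-reciprocal spherical spin glass\\ from parity in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Garc\'es and Levis solved the stationary mean-field equations of the spherical Sherrington-Kirkpatrick model at positive temperature for symmetric, uncorrelated and antisymmetric couplings. They also showed that a steady state obeys the fluctuation-dissipation theorem only for symmetric couplings. We give an elementary proof of these results in the time domain. The equation for the correlation function splits into an odd part, which contains only the variance of the antisymmetric couplings, and an even part, which contains only that of the symmetric ones. The odd part decides the fluctuation-dissipation theorem, and in each extreme case one of the two parts is already the solution. The uncorrelated case is a linear differential equation. A separate argument shows that, for any non-zero asymmetry and any positive temperature, the two-time mean-field dynamics from a random initial condition converges to a steady state with exponential relaxation.
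\end{abstract}

\maketitle

In equilibrium, the fluctuation-dissipation theorem (FDT) fixes the linear response of a system in terms of its correlations. A glass escapes this constraint because it never becomes stationary. A system with non-reciprocal forces, such as a recurrent neural network \cite{SCS88}, can escape it in a steady state, because its forces do not derive from an energy. The spherical Sherrington-Kirkpatrick (sSK) model with partly asymmetric couplings contains both mechanisms and is simple enough for them to be compared exactly.

With symmetric couplings, the model ages at low temperature \cite{CD95,BDG01}. Crisanti and Sompolinsky found, assuming time-translational invariance (TTI), that random asymmetry removes the glassy phase at positive temperature \cite{CS87}. The noiseless dynamics was solved by Stariolo and Metz \cite{SM26}, and the linear dynamics without the spherical constraint is treated in \cite{MBO18,EKR19,B26}. Two symmetric spin glasses coupled non-reciprocally to each other form a different model, in which aging survives \cite{L25,AB26}.

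Garc\'es and Levis \cite{GL26} recently determined the TTI solutions, and their range of validity, for symmetric, uncorrelated and antisymmetric couplings, and showed that any asymmetry violates the FDT. They work with the bilateral Laplace transform of the correlation function. Its positive-time branch must then be extracted case by case, for instance by cancelling a pole or by separating two square roots, and inverted. Tauberian theorems and asymptotic expansions supply the limiting behaviour.

In this Letter we prove their results (Results I--IV below) without these steps, by separating the correlation equation into its odd and even parts. Antisymmetrizing in time is a known way to isolate FDT violations \cite{CKP94}. The point here is that the even part is just as useful, and that each part is easily checked against the response equation when the other has been solved. We then add Result V, which is not needed for I--IV. It proves the convergence to TTI that was observed numerically in \cite{GL26}. Complete proofs are in the End Matter (EM).

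\paragraph{Model.---}
The spins $\sigma_1,\dots,\sigma_N$ evolve by
\begin{equation}
\partial_t\sigma_i=-\lambda(t)\sigma_i+\sum_jJ_{ij}\sigma_j+\xi_i ,
\end{equation}
where $\xi_i$ is white noise of strength $2T$, with $T=\beta^{-1}>0$, and $\lambda(t)$ keeps $\sum_i\sigma_i^2=N$. The couplings are centred Gaussians with $\overline{J_{ij}^2}=g^2/N$ and $\overline{J_{ij}J_{ji}}=\Gamma g^2/N$, where $g>0$ and $-1\le\Gamma\le1$. Their antisymmetric and symmetric parts have variances $a/N$ and $b/N$, with
\begin{equation}
a=(1-\Gamma)g^2/2,\qquad b=(1+\Gamma)g^2/2 .
\end{equation}
As in \cite{GL26}, we take as given the Cugliandolo-Kurchan (CK) equations \cite{CK93,CS87}. They describe the correlation $C$ and the response $G$ for $N\to\infty$, from an initial condition independent of the couplings:
\begin{widetext}
\begin{equation}\label{CK}
\begin{aligned}
\partial_tC(t,t')&=-\lambda(t)C(t,t')+\Gamma g^2\!\int_0^t\! G(t,s)C(s,t')\,ds+g^2\!\int_0^{t'}\! C(t,s)G(t',s)\,ds+2TG(t',t),\\
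\partial_tG(t,t')&=-\lambda(t)G(t,t')+\Gamma g^2\!\int_{t'}^t\! G(t,s)G(s,t')\,ds+\delta(t-t'),\\
\lambda(t)&=T+(1+\Gamma)g^2\!\int_0^t\! G(t,s)C(s,t)\,ds .
\end{aligned}
\end{equation}
\end{widetext}
Here $\lambda$ and $C$ are continuous, $C$ is symmetric with $C(t,t)=1$, and $G$ vanishes for $t<t'$ and is continuous apart from its unit jump at $t=t'$. Given the first equation, the third is the derivative of $C(t,t)=1$.

Let $\star$ denote convolution on the real line, and put $\Gr(\tau)=G(-\tau)$. The TTI form of eq.~(\ref{CK}) is
\begin{align}
C'&=-\lh C+\Gamma g^2\,G\star C+g^2\,\Gr\star C+2T\Gr, \label{SC}\\
G'&=-\lh G+\Gamma g^2\,G\star G+\delta, \label{SG}
\end{align}
together with $\lh=T+2b\,(G\star C)(0)$. A \emph{steady state} is a real solution $(\lh,C,G)$ in which $C$ and $G$ are bounded and integrable, $G$ vanishes for $\tau<0$, and $C$ is even and continuous with $C(0)=1$. In \cite{GL26}, stability is read from the singularities of the Laplace transforms. Every steady state found below decays exponentially, so these singularities lie strictly in the left half-plane.

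The FDT is the identity $-C'=TG$ on $\tau>0$, and the fluctuation-dissipation ratio (FDR) is $X=-TG/C'$. For $s\ge0$ we write $\Gt(s)=\int_0^\infty e^{-s\tau}G(\tau)\,d\tau$, and define $\widetilde C_+(s)$ from $C$ in the same way. The static susceptibility is $\ch=\Gt(0)$, and the Laplace-space FDR of \cite{GL26} is $X_L=T\Gt/(1-s\widetilde C_+)$.

Now set $\Ge=G+\Gr$ and $\Go=G-\Gr$, so that $\Ge(\tau)=G(|\tau|)$ is continuous with $\Ge(0)=1$. Then
\[
\Gamma g^2G+g^2\Gr=b\,\Ge-a\,\Go,\qquad 2\Gr=\Ge-\Go .
\]
Since $C$ is even, eq.~(\ref{SC}) is equivalent to the pair formed by its odd and even parts,
\begin{align}
-C'&=T\Go+a\,\Go\star C, \label{odd}\\
\lh\,C&=T\Ge+b\,\Ge\star C. \label{even}
\end{align}
The condition on $\lh$ is eq.~(\ref{even}) at $\tau=0$, so it need not be imposed separately.

\paragraph{sSK model $\Gamma=1$.---}
For symmetric couplings $a=0$, and eq.~(\ref{odd}) is the FDT. The multiplier and the transition temperature follow by integrating eqs.~(\ref{SG}) and (\ref{even}) over time.

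\smallskip\noindent\textbf{Result I.} \emph{For $\Gamma=1$, a steady state exists if and only if $\beta<1/g$. It is unique, decays exponentially, and has $\lh=T+g^2\beta$, $\ch=\beta$ and, for $\tau>0$,}
\begin{equation}\label{sol1}
G(\tau)=e^{-\lh\tau}\frac{I_1(2g\tau)}{g\tau},\quad C(\tau)=T\!\int_\tau^\infty\! G(s)\,ds .
\end{equation}
\emph{The limits of these functions as $\beta\uparrow1/g$ satisfy $G\sim(4\pi)^{-1/2}(g\tau)^{-3/2}$ and $C\sim(\pi g\tau)^{-1/2}$ as $\tau\to\infty$.}
\smallskip

Here and below, $I_1$ and $J_1$ are the usual Bessel functions. The aging regime at $\beta>1/g$ is described in \cite{CD95,BDG01}.

\paragraph{usSK model $\Gamma=0$.---}
For uncorrelated couplings the response is a single exponential. One differentiation then removes the memory term from eq.~(\ref{SC}), a step familiar from random neural networks \cite{SCS88}.

\smallskip\noindent\textbf{Result II.} \emph{For $\Gamma=0$ and every $T>0$ there is exactly one steady state. It has $\lh=\sqrt{T^2+g^2}$ and, for $\tau>0$,}
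\begin{equation}\label{sol0}
G(\tau)=e^{-\lh\tau},\qquad C(\tau)=e^{-T\tau}.
\end{equation}
\emph{Consequently $\ch=1/\lh$ and $X(\tau)=e^{-(\lh-T)\tau}$.}
\smallskip

The FDR thus falls from $1$ to $0$ on the time scale $1/(\lh-T)$, which diverges as $T\to\infty$.

\paragraph{asSK model $\Gamma=-1$.---}
For antisymmetric couplings $b=0$, and eq.~(\ref{even}) says that correlation and response coincide at positive times.

\smallskip\noindent\textbf{Result III.} \emph{For $\Gamma=-1$ and every $T>0$ there is exactly one steady state. It has $\lh=T$ and, for $\tau>0$,}
\begin{equation}\label{solm}
C(\tau)=G(\tau)=e^{-T\tau}\frac{J_1(2g\tau)}{g\tau}.
\end{equation}
\emph{The solution of eq.~(\ref{CK}) equals this steady state at every waiting time. Moreover $\ch=(\sqrt{T^2+4g^2}-T)/(2g^2)$, and for all $s\ge0$,}
\begin{equation}\label{XL}
\begin{gathered}
X_L(s)=\frac{2T}{T-s+\sqrt{(s+T)^2+4g^2}},\\
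0<1-X_L(s)<\frac{\beta g^2}{s+T}.
\end{gathered}
\end{equation}

The last line covers the three regimes examined in \cite{GL26}. The violation is $\mathcal O(1/s)$ at large $s$, it persists at $s=0$, and it is less than $(\beta g)^2$ uniformly in $s$. By the large-argument form of $J_1$, eq.~(\ref{solm}) oscillates with asymptotic period $\pi/g$ and envelope $\pi^{-1/2}(g\tau)^{-3/2}e^{-T\tau}$.

\paragraph{Generic asymmetry.---}
For any $\Gamma$, eq.~(\ref{odd}) identifies the violation of the FDT as $a\,\Go\star C$. This term vanishes identically only when $a$ does.

\smallskip\noindent\textbf{Result IV.} \emph{For $-1\le\Gamma\le1$ and $T>0$, a steady state satisfies the FDT if and only if $\Gamma=1$.}
\smallskip

This completes the analytical results of \cite{GL26}. One may also ask whether a steady state exists at intermediate $\Gamma$, and whether the dynamics reaches it.

\smallskip\noindent\textbf{Result V.} \emph{Suppose that $-1\le\Gamma<1$ and $T>0$, or that $\Gamma=1$ and $T>g$. Then eq.~(\ref{CK}) has a unique solution. As $t_w\to\infty$ at fixed $\tau$, the quantities $\lambda(t_w)$, $C(t_w+\tau,t_w)$ and $G(t_w+\tau,t_w)$ converge to a steady state. In this state $\varepsilon=\lh-(1+\Gamma)g$ is positive, and}
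\begin{equation}\label{decay}
|C(\tau)|\le e^{-\varepsilon\tau},\quad |G(\tau)|\le e^{-\varepsilon\tau}\qquad(\tau>0).
\end{equation}

The proof uses the integrating factor of \cite{CD95,BDG01} to turn the spherical constraint into a renewal equation. The kernel plays the role of the two-time function computed from random matrix theory in \cite{MBO18,EKR19,SM26}. We avoid evaluating it by writing it in terms of asymmetric hopping on a half-line. For $\Gamma=1$ this is the shift representation of the semicircle law \cite{VDN92}. For $\Gamma=0$, a related chain of replicas appears in \cite{MV26}.

\paragraph{Conclusions.---}
The two extreme cases of the model are solvable for the same reason: one of eqs.~(\ref{odd}) and (\ref{even}) loses its convolution term. This gives $TG=-C'$ for symmetric couplings and $G=C$ for antisymmetric ones. For every $\Gamma<1$ and $T>0$, Results IV and V show that the mean-field dynamics becomes stationary, relaxes exponentially and violates the FDT. We have not addressed the numerical observations of \cite{GL26} on how the shape of $C$ varies with $\Gamma$ between the solvable cases.

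\section*{End Matter}
\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\def\theHequation{E\arabic{equation}}

\subsection{CK equations in the TTI regime.}

Equation~(\ref{SG}) says that $R(\tau)=e^{\lh\tau}G(\tau)$ solves $R'=\Gamma g^2R\star R$ on $\tau>0$, with $R(0^+)=1$. The solution is unique by Gronwall's lemma. On the half-line, the convolution of $\tau^j/j!$ and $\tau^k/k!$ is $\tau^{j+k+1}/(j+k+1)!$. Matching powers therefore gives
\begin{equation}\label{R}
G(\tau)=e^{-\lh\tau}R(\tau),\quad R(\tau)=\sum_{n\ge0}c_n\frac{(\Gamma g^2\tau^2)^n}{(2n)!},
\end{equation}
with $c_0=1$ and $c_{n+1}=\sum_{j=0}^nc_jc_{n-j}$. These are the Catalan numbers $c_n=(2n)!/[n!(n+1)!]$, which satisfy $c_n\le4^n$ and $\sum_nc_n4^{-n}=2$. For $\Gamma=1,0,-1$, the series is $I_1(2g\tau)/(g\tau)$, $1$ and $J_1(2g\tau)/(g\tau)$ respectively.

Suppose that $G$ is bounded and integrable. Subtract from eq.~(\ref{SG}) its reflection in time. Since $G\star G-\Gr\star\Gr=\Go\star\Ge$, we obtain
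\begin{equation}\label{Godd}
-\Ge'=\lh\,\Go-\Gamma g^2\,\Go\star\Ge .
\end{equation}
Integrating eq.~(\ref{SG}) against $e^{-s\tau}$, with $s\ge0$, gives
\begin{equation}\label{quad}
1-s\Gt=(\lh-\Gamma g^2\Gt)\,\Gt .
\end{equation}

\paragraph{Proof of Result IV---}
The FDT is equivalent to $-C'=T\Go$, which is eq.~(\ref{odd}) when $a=0$. Suppose that it holds with $a\ne0$. Then eq.~(\ref{odd}) gives $\Go\star C=0$, and differentiating gives $\Go\star\Go=0$. But this continuous function equals $-\int\Go^2<0$ at $\tau=0$. \hfill$\square$

\subsection{sSK ($\Gamma=1$).}

\paragraph{Proof of Result I---}
In a steady state, $G>0$ on $\tau>0$ by eq.~(\ref{R}), and eq.~(\ref{odd}) gives $C(\tau)=T\int_{|\tau|}^\infty G>0$. Thus $C(0)=1$ means $\ch=\beta$, and eq.~(\ref{quad}) at $s=0$ gives $\lh=T+g^2\beta$. This proves uniqueness and eq.~(\ref{sol1}). Integrating eq.~(\ref{even}) over the line, with $\int\Ge=2\beta$, gives
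\[
(T-g^2\beta)\int_{-\infty}^{\infty}C=2 .
\]
Since $C>0$, this forces $\beta<1/g$.

Conversely, let $\beta<1/g$, take $\lh=T+g^2\beta>2g$, and define $G$ and the even function $C$ by eq.~(\ref{sol1}). Both decay exponentially, because $R\le e^{2g\tau}$. By eq.~(\ref{quad}), $\ch$ is either $\beta$ or $T/g^2>1/g$. Termwise integration gives
\begin{equation}\label{cat}
\ch\le\int_0^\infty e^{-2g\tau}R\,d\tau=\frac1{2g}\sum_nc_n4^{-n}=\frac1g ,
\end{equation}
so $\ch=\beta$ and $C(0)=1$. Equation~(\ref{odd}) holds by construction. With $C'=-T\Go$, the derivative of eq.~(\ref{even}) is eq.~(\ref{Godd}) multiplied by $T$. Both sides of eq.~(\ref{even}) vanish at infinity, so it holds too.

As $\beta\uparrow1/g$ we have $\lh\downarrow2g$. By monotone convergence, the limits are given by eq.~(\ref{sol1}) with $\lh=2g$ and $T=g$. The two power laws follow from $I_1(x)\sim e^x/\sqrt{2\pi x}$ and one integration. \hfill$\square$

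\subsection{usSK ($\Gamma=0$).}

\paragraph{Proof of Result II---}
Here $G=e^{-\lh\tau}$ on $\tau>0$, so $\lh>0$ and $(\lh-\partial_\tau)\Gr=\delta$. The operator $\lh-\partial_\tau$ is injective on bounded functions. Applying it to eq.~(\ref{SC}) gives the equivalent equation
\[
C''=(\lh^2-g^2)\,C-2T\delta .
\]
Away from the origin, an even integrable solution with $C(0)=1$ must be $e^{-\kappa|\tau|}$, with $\kappa>0$ and $\kappa^2=\lh^2-g^2$. This function has the required kink at the origin exactly when $\kappa=T$. \hfill$\square$

\subsection{asSK ($\Gamma=-1$).}

\paragraph{Proof of Result III---}
Equation~(\ref{even}) reads $\lh C=T\Ge$. Since $C(0)=\Ge(0)=1$, it is equivalent to $\lh=T$ and $C=\Ge$. With these values, eq.~(\ref{odd}) is eq.~(\ref{Godd}). Hence eq.~(\ref{solm}), which decays exponentially, is the one steady state.

\paragraph{Fluctuation-dissipation ratio---}
Equation~(\ref{quad}) reads $1-s\Gt=(T+g^2\Gt)\Gt$. As $\widetilde C_+=\Gt$, it gives
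\[
X_L=1/(1+\beta g^2\Gt).
\]
It also shows that the continuous function $\Gt$ never vanishes. Since $s\Gt\to1$ as $s\to\infty$, $\Gt$ is the positive root,
\[
0<\Gt=\frac{\sqrt{(s+T)^2+4g^2}-s-T}{2g^2}<\frac1{s+T}.
\]
This gives $\ch$ and eq.~(\ref{XL}).

\paragraph{Finite waiting times---}
In eq.~(\ref{CK}) we have $\lambda(t)=T$, and $G(t-t')$ solves the response equation. For $C=\Ge(t-t')$, the correlation equation differs from eq.~(\ref{SC}) only by the contribution of times $s<0$. This contribution is $(1+\Gamma)g^2\int_{-\infty}^0G(t-s)G(t'-s)\,ds=0$.

It remains to note that, for any $\Gamma$, a given $\lambda(t)$ and the value $C(0,0)$ determine the solution of the first two lines of eq.~(\ref{CK}). We work on a bounded time interval. For $G$, apply Gronwall's lemma in $t-t'$. The difference $D$ of two symmetric solutions for $C$ then obeys a homogeneous linear equation in each argument. Integrate it along the diagonal to $(t',t')$, and then in the first argument to $(t,t')$. This bounds $M(t)=\max_{[0,t]^2}|D|$ by a constant times $\int_0^tM$, so $M=0$. \hfill$\square$

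\subsection{Generic asymmetry.}

Results I--IV are now proved. This last part proves Result V. Put $\lambda_0=(1+\Gamma)g$.

\paragraph{Solution of the two-time equations---}
Let $S$ be the shift $Se_n=e_{n+1}$ on $\ell^2(\{1,2,\dots\})$, and set
\[
A=g(S+\Gamma S^\dagger),\quad v(t)=e^{tA}e_1,\quad r(t)=\langle e_1,v(t)\rangle ,
\]
with $v$, $r$ and $R$ equal to zero at negative times. Since $\langle y,Ay\rangle=\lambda_0\langle y,Sy\rangle\le\lambda_0\|y\|^2$ for all $y$, we have $\|e^{tA}\|\le e^{\lambda_0t}$ for $t\ge0$.

The commutator $S^\dagger A-AS^\dagger$ is $g$ times the projection onto $e_1$. Hence $w=S^\dagger v$ solves $w'=Aw+g\,r\,e_1$ with $w(0)=0$, and so $S^\dagger v=g\,r\star v$. It follows that $r'=\Gamma g\langle e_1,S^\dagger v\rangle=\Gamma g^2r\star r$, so $r=R$. It also follows that $F(t,t')=\langle v(t),v(t')\rangle$ satisfies $F(0,t')=R(t')$ and $\partial_tF=\mathcal LF$ for $t,t'>0$, where
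\begin{align*}
\mathcal LF(t,t')={}&\Gamma g^2\int_0^tR(t-s)F(s,t')\,ds\\
&+g^2\int_0^{t'}F(t,s)R(t'-s)\,ds .
\end{align*}

Given $\lambda(t)$, put $K(t)=\exp(2\int_0^t\lambda)$ and $Q(t,t')=\sqrt{K(t)K(t')}\,C(t,t')$. The response equation is solved by
\begin{equation}\label{G2}
G(t,t')=\sqrt{K(t')/K(t)}\;R(t-t').
\end{equation}
The correlation equation becomes $\partial_tQ=\mathcal LQ+2TK(t)R(t'-t)$, with $Q(0,0)=1$. It is solved by
\begin{equation}\label{Q}
Q(t,t')=F(t,t')+2T\!\int_0^{t\wedge t'}\!\!K(s)F(t-s,t'-s)\,ds ,
\end{equation}
because $\mathcal L$ commutes with a common delay of both arguments, and the upper limit $t\wedge t'=\min(t,t')$ produces the source term. These solutions are unique, as shown above. Thus eq.~(\ref{CK}) reduces to the constraint $Q(t,t)=K(t)$, that is,
\begin{equation}\label{ren}
K(t)=f(t)+2T\int_0^tf(t-s)K(s)\,ds,\quad f=\|v\|^2 .
\end{equation}
Since $f$ is smooth and positive, this linear Volterra equation has a unique solution. The solution is smooth and positive, has $K(0)=1$, and defines $\lambda=K'/(2K)$.

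\paragraph{The asymptotic multiplier---}
The function $\Phi(z)=2\int_0^\infty e^{-2zt}f(t)\,dt$ is finite and continuous for $z>\lambda_0$, and decreases to $0$. By monotone convergence, $T\Phi(\lh)=1$ has a root $\lh>\lambda_0$ provided that $T\Phi(\lambda_0)>1$. We check this condition.

For $\Gamma=1$, $A$ is symmetric, so $f(t)=R(2t)$ and $\Phi(\lambda_0)=1/g$ by eq.~(\ref{cat}). The condition is then $T>g$. For $\Gamma=-1$, $A$ is antisymmetric, so $f=1$ and $\Phi(\lambda_0)=\infty$.

For $|\Gamma|<1$, take $|\Gamma|<x<1$. The vector $h_n=x^n-(\Gamma/x)^n$ lies in $\ell^2$ and satisfies $A^\dagger h=g(x+\Gamma/x)h$. Therefore
\[
\|h\|^2f(t)\ge\langle h,v(t)\rangle^2=h_1^2\,e^{2g(x+\Gamma/x)t}.
\]
Choose $x=1-1/t$ with $t$ large. Then $\|h\|^2=\mathcal O(t)$, $h_1\to1-\Gamma$, and the exponent is $2\lambda_0t+\mathcal O(1)$. So $e^{-2\lambda_0t}f(t)\ge c/t$ for some $c>0$, and again $\Phi(\lambda_0)=\infty$.

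\paragraph{Long waiting times---}
We use the renewal theorem \cite{F71} in the following form. Let $p$ be a probability density on $[0,\infty)$ with finite mean $\mu$, and let $\varphi\ge0$ be continuous and bounded by a decaying exponential. Then the locally bounded solution of $k=\varphi+p\star k$ on $[0,\infty)$ tends to $\mu^{-1}\int\varphi$.

Put $u(t)=e^{-\lh t}v(t)$ and $\varepsilon=\lh-\lambda_0$, so that
\begin{equation}\label{contr}
\|u(s+\tau)\|\le e^{-\varepsilon\tau}\|u(s)\|\qquad(s,\tau\ge0).
\end{equation}
By eq.~(\ref{ren}) and the choice of $\lh$, the theorem applies to $k=e^{-2\lh t}K$, with $\varphi=\|u\|^2$ and $p=2T\varphi$. Hence $k$ has a finite positive limit, and it is bounded above and away from zero. For $\tau>0$, eqs.~(\ref{G2}) and (\ref{Q}) read
\begin{gather*}
G(t+\tau,t)=\sqrt{k(t)/k(t+\tau)}\,\langle e_1,u(\tau)\rangle,\\
\begin{aligned}
&\sqrt{k(t)k(t+\tau)}\,C(t+\tau,t)=\langle u(t+\tau),u(t)\rangle\\
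&\qquad+2T\int_0^tk(t-s)\langle u(s+\tau),u(s)\rangle\,ds .
\end{aligned}
\end{gather*}
By eq.~(\ref{contr}), both two-time functions are $\mathcal O(e^{-\varepsilon\tau})$ uniformly in $t$. As $t\to\infty$ they converge to
\begin{gather*}
G(\tau)=\langle e_1,u(\tau)\rangle,\\
C(\tau)=2T\int_0^\infty\langle u(s+\tau),u(s)\rangle\,ds .
\end{gather*}
These limits obey eq.~(\ref{decay}), by eq.~(\ref{contr}) and $\int p=1$.

Dominated convergence in the third line of eq.~(\ref{CK}) shows that $\lambda(t)$ converges. Its limit is $\lh$, because $K(t+1)/K(t)\to e^{2\lh}$. Dominated convergence in the first two lines, integrated over $\tau$, then gives eqs.~(\ref{SC}) and (\ref{SG}). The limit is therefore a steady state. \hfill$\square$

\end{document}
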